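\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\title{Even Losses and Uneven Scales:\\ Commensuration and Miscalibration in Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsubsection*{Abstract}
Reviewers differ in how they combine criteria into a recommendation (commensuration bias) and in how they use rating scales (miscalibration). Noothigattu, Shah and Procaccia treat the first problem by learning a community mapping with an $L(p,q)$ loss. Barcel\'o, Duarte, Rojas and Steifer asked for a setting that treats both problems when each reviewer sees only some of the papers. We give such a setting and determine which $L(p,p)$ mappings can be learned in it. Papers and reviewers are sampled independently, and assignments are made in advance. There are $d\ge2$ criteria, whose percentiles have a joint density bounded above and below. Reviewers agree on the order of the papers under each criterion, but their increasing scales and monotonic mappings are otherwise arbitrary. With at most $r$ reviews per paper and $k$ papers per reviewer, the community's $L(p,p)$ mapping, measured in percentiles, is uniformly learnable if and only if $r\ge2$ and $p$ is an even integer with $p\le k$. In particular, no bounded load suffices for $L(1,1)$. In the learnable case, if $(r-1)(k-1)\ge d$ and the number $m$ of papers is large enough, the minimax $L_1$ error is $\Theta(1/(rk\log m))$, with constants independent of $r$ and $k$.

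\section{Introduction}

\paragraph{\underline{Context}.}
A review usually contains scores for several criteria and an overall recommendation. Two reviewers who see the same strengths in a paper can still recommend differently, because they weigh the criteria differently. This is \emph{commensuration bias} \cite{lee}. Noothigattu et al.\ \cite{N} proposed to counter it by learning one monotonic mapping from scores to recommendations for the whole community, through minimization of an $L(p,q)$ loss. Their method has been used at several conferences \cite{KS}.

The choice of loss has been debated on axiomatic grounds. Suppose that every reviewer reads every paper and that all give it the same criteria scores, which is called the \emph{Objectivity Assumption}. Then $L(1,1)$ is the only loss in the family that satisfies consensus, efficiency and strategy-proofness \cite{N}. Barcel\'o et al.\ \cite{B} showed that it fails a further axiom, consistency, which $L(p,p)$ satisfies for all $p>1$.

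Both analyses take the reported numbers at face value. Reviewers, however, are \emph{miscalibrated}: each has a private scale, and these scales are poorly described by parametric models \cite{WS}. This affects the inputs of the mapping as well as its outputs. A reviewer who reads only a handful of papers cannot be calibrated from her own reports. Barcel\'o et al.\ close their paper by asking for a setting that addresses the two biases together, noting that this matters most when reviewers do not read all papers. The first question about such a setting is whether the community's mapping can be learned at all.

\paragraph{\underline{Our results}.}
We answer this question for all losses $L(p,p)$, $1\le p<\infty$, in a nonparametric model. Papers and reviewers are independent samples from unknown populations. There are $d\ge2$ criteria, whose percentiles have a joint density between $1/B$ and $B$. Reviewers agree, without noise, on how each criterion orders the papers. Their scales are arbitrary strictly increasing functions, and their mappings are arbitrary monotonic functions. The $m$ papers are assigned in advance, with at most $r$ reviews per paper and at most $k$ papers per reviewer. The target is the $L(p,p)$ aggregate of the reviewers' mappings, with inputs and outputs expressed in percentiles. Error is measured in $L_1$, in the worst case over populations.

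Our first result is a characterization (Theorem~\ref{thm:learn}). The optimal error tends to zero as $m\to\infty$ exactly when
\[
r\ge2\qquad\text{and}\qquad p\text{ is an even integer with }p\le k .
\]
Thus $L(1,1)$, the only strategy-proof loss among the $L(p,p)$, defines a mapping that cannot be learned with any bounded load, however many reviews each paper receives. The mapping of the consistent loss $L(2,2)$ can be learned with two reviews per paper and two papers per reviewer, for any number of criteria.

Our second result is the optimal rate (Theorem~\ref{thm:rate}). For even $p\le k$ and $(r-1)(k-1)\ge d$, the minimax error is
\[
\Theta\Big(\frac1{rk\log m}\Big)
\]
once $m$ is large enough in terms of the other parameters. The implied constants depend only on $d,B,p$. The lower bound holds for every assignment and every method, including methods that use the numerical scores. The upper bound is attained on a random assignment, by a method that uses only comparisons made by single reviewers and returns a monotonic mapping. In this rate, doubling the load has the same effect as squaring the number of papers.

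\paragraph{\underline{Related work}.}
Kitch and Shah \cite{KS} give statistical guarantees for learning a monotonic community mapping from criteria scores on a common scale. With observed inputs, isotonic regression has polynomial rates \cite{HWCS}. Logarithmic rates are familiar from regression with very smooth additive errors in the inputs \cite{FT}. Our model has no additive error, and the logarithm comes from the sparsity of the assignment.

We take the model of arbitrary increasing scales from Wang and Shah \cite{WS}, who consider one quantity per item and show that numerical scores can give a strict advantage over rankings. The construction of Gravin, Sun and Tang \cite{GST} makes such advantages arbitrarily small, and our Lemma~\ref{lem:hide} adapts it to a continuum. Caragiannis, Krimpas and Voudouris \cite{CKV} recover an approximate ranking from small overlapping bundles. These works do not consider a mapping from criteria to recommendations.

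The role of polynomials in our negative results has precedents. It appears in Halmos's theory of unbiased estimation \cite{H} and in learning populations from few samples per member \cite{TKV}. Closest to Proposition~\ref{prop:odd} is the work of Halpern, Hossain and Tucker-Foltz \cite{HHT}, who characterize the positional scoring rules computable from rankings of small subsets. We use a parity construction of the same kind.

\section{Framework}\label{sec:framework}

Fix $d\ge2$ and $B\ge1$, and let $Q=[0,1]^d$, ordered coordinatewise. A function is \emph{monotonic} if it is non-decreasing in each coordinate. All functions, including random ones, are taken to be jointly measurable. There are $m$ papers and a set of reviewers, generated as follows.

\begin{enumerate}
\item Paper $a$ has an unobserved vector $U_a\in Q$, where $U_a[j]$ is its percentile under criterion $j$. The vectors are independent with law $\mu$. This law has uniform marginals and a density with values in $[1/B,B]$.
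\item Reviewer $i$ has strictly increasing \emph{scales} $\psi_{i1},\dots,\psi_{id}:[0,1]\to[0,10]$ and a monotonic mapping $h_i:[0,10]^d\to[0,10]$. For an assigned paper $a$ she reports
\[
\bar x_{ia}=\big(\psi_{ij}(U_a[j])\big)_{j\le d},\qquad y_{ia}=h_i(\bar x_{ia}).
\]
Reviewers are independent and identically distributed, and independent of the papers.
\end{enumerate}

A \emph{community} consists of $\mu$ and the law of a reviewer. Both are unknown. We write $y_{ia}=f_i(U_a)$, and $f$ denotes this monotonic function for a random reviewer. Any monotonic $f:Q\to[0,10]$ can be combined with any scales $\psi=(\psi_j)_j$, by taking $h(\bar x)=\sup\{f(u):\psi(u)\le\bar x\}$ with $\sup\emptyset=0$.

\paragraph{\underline{The $L(p,p)$ mapping}.}
To remove a reviewer's scale from her recommendations, we convert them to percentiles:
\[
f^*(u)=\mu\{v:f(v)<f(u)\}+\tfrac12\,\mu\{v:f(v)=f(u)\}.
\]
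For $p\in[1,\infty)$, the community's \emph{$L(p,p)$ mapping} is
\[
H_p(u)=\text{the smallest minimizer of }\ s\mapsto\E|f^*(u)-s|^p .
\]
For instance, $H_1$ is the left median and $H_2$ is the mean. The function $H_p$ is monotonic, so it minimizes $\E\int|f^*-h|^p\,d\mu$ over monotonic $h$. It is the population version of the mapping of \cite{N} for calibrated reviewers who read every paper.

When $p$ is even we use the following notation throughout:
\[
\alpha=p-1,\qquad M_l(u)=\E\,f^*(u)^l,
\]
\begin{equation}\label{eq:G}
G(u,s)=\E\,(f^*(u)-s)^\alpha=\sum_{l=0}^{\alpha}\binom\alpha l M_l(u)(-s)^{\alpha-l}.
\end{equation}
Since $\alpha$ is odd,
\begin{equation}\label{eq:odd}
x^\alpha-y^\alpha\ge2^{1-\alpha}(x-y)^\alpha\qquad\text{for }x\ge y .
\end{equation}
So $G$ is monotonic in $u$ and strictly decreasing in $s$, and $H_p(u)$ is its only real root. If reviewer $i$ reads $a$ and $l$ other papers $b_1,\dots,b_l$, then
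\begin{equation}\label{eq:Y}
Y_l=\prod_{t=1}^l\Big(\one[y_{ib_t}<y_{ia}]+\tfrac12\one[y_{ib_t}=y_{ia}]\Big)
\quad\text{has}\quad \E[Y_l\mid U_a]=M_l(U_a).
\end{equation}

\paragraph{\underline{Assignments and risk}.}
An \emph{$(r,k)$-assignment} is a bipartite graph in which each paper has at most $r$ reviewers and each reviewer has between $1$ and $k$ papers. It thus has at most $rm$ reviewers. It may be random, but it is independent of the sampled papers and reviewers. A \emph{method} receives the assignment and all reviews, and returns a function $\hat H:Q\to[0,1]$. Define
\[
\Risk_p(m,r,k)=\inf_{\text{assignment, method}}\ \sup_{\text{community}}\ \E\|\hat H-H_p\|_1 ,
\]
where the norm is taken with respect to Lebesgue measure. We call the mapping \emph{learnable} with parameters $(r,k)$ if this tends to $0$ as $m\to\infty$.

Distances between laws are in total variation. Our lower bounds use Le Cam's two-point inequality. If two communities have targets $H,H'$, and the laws of their reviews are within $1/2$ under every $(r,k)$-assignment, then
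\begin{equation}\label{eq:lecam}
\Risk_p(m,r,k)\ge\tfrac14\|H-H'\|_1 .
\end{equation}
The letters $c,C$ denote positive constants that depend at most on $d,B,p$.

\subsection{Ordinal objectivity}
The Objectivity Assumption corresponds to all reviewers having the same criteria scales. Our model retains only their agreement on the order of the papers under each criterion. Whenever papers $a$ and $b$ share a reviewer, we learn whether $U_a[j]<U_b[j]$. The next lemma shows that, in the worst case, a scale reveals little else. It is proved in Appendix~A, following \cite{GST}.

\begin{lemma}\label{lem:hide}
Fix $k$, $\varepsilon>0$ and a partition of $[0,1]$ into finitely many intervals, called cells. There are a random strictly increasing $\psi:[0,1]\to[0,10]$ and laws $\nu_1,\dots,\nu_k$ with the following property. If $t\le k$ and $u_1<\dots<u_t$ lie in distinct cells, then the law of $(\psi(u_1),\dots,\psi(u_t))$ is within $\varepsilon$ of $\nu_t$.
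\end{lemma}

\section{The Learnable Losses}

Equations \eqref{eq:G} and \eqref{eq:Y} suggest that even exponents $p\le k$ are special, since their targets depend only on moments that one reviewer can supply. It remains to rule out the other exponents, and to deal with the fact that $U_a$ is never observed.

\begin{thm}\label{thm:learn}
In the model of Section~\ref{sec:framework}, let $p\in[1,\infty)$ and $r,k\ge1$. The $L(p,p)$ mapping is learnable with parameters $(r,k)$ if and only if $r\ge2$ and $p$ is an even integer with $p\le k$. In all other cases, $\inf_m\Risk_p(m,r,k)>0$.
\end{thm}

The theorem follows from Propositions~\ref{prop:odd}, \ref{prop:one} and~\ref{prop:two}.

\subsection{Failure of the other exponents}

The first obstruction is present even if the criteria scores are perfectly calibrated.

\begin{proposition}\label{prop:odd}
Unless $p$ is an even integer with $p\le k$, $\Risk_p(m,r,k)$ is bounded below by a positive number that depends only on $p$ and $k$.
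\end{proposition}

\begin{proof}
Let $\chi(t)=\operatorname{sign}(t)|t|^{p-1}$. We first find an odd $n\ge k$ with
\begin{equation}\label{eq:diff}
\sum_{j=0}^n(-1)^j\binom nj\chi(j-n/2)\ne0 .
\end{equation}
Suppose there is none. Let $P$ be the odd polynomial of degree less than $k$ that agrees with $\chi$ at the points of $\mathbb Z+\frac12$ of absolute value less than $k/2$. The sum in \eqref{eq:diff} is an $n$-th difference, so it vanishes for $P$ when $n\ge k$. Applying it to the odd function $\chi-P$, induction on odd $n\ge k$ gives $\chi(n/2)=P(n/2)$. Comparing growth at infinity, $p-1=\deg P$ is odd and less than $k$, contrary to the hypothesis.

Next we construct two random orders of $\{0,\dots,n\}$. Start with $0$. For $j=1,\dots,n$, put $j$ at the bottom if $\omega_j=1$ and at the top if $\omega_j=0$. The bits $\omega_j$ are uniform, conditioned on an even sum for the first order and on an odd sum for the second. These orders induce the same law on every proper subset. Indeed, if the subset omits some $j\ge1$, then flipping $\omega_j$ changes the parity and preserves the induced order. If it omits $0$, flipping $\omega_1$ does the same.

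Let $\mu$ be uniform. Divide $Q$ into boxes indexed by $(j,j')\in\{0,\dots,n\}^2$, using a regular grid on the first two criteria. A reviewer gives her lowest recommendation on the boxes with $j+j'<n$ and her highest on those with $j+j'>n$. The boxes $C_j$ with index $(j,n-j)$ get distinct intermediate recommendations, ranked by the random order. This function is monotonic, because moving up to a different box strictly increases $j+j'$. Its $n+3$ values are the images of fixed points in distinct cells under an independent scale from Lemma~\ref{lem:hide}. All criteria scales are $t\mapsto10t$. The two parities give two communities.

Condition on the papers. A reviewer's papers miss at least one of the $n+1>k$ boxes $C_j$. So the weak order of her recommendations has the same law in both communities. By Lemma~\ref{lem:hide}, the laws of all reviews are within $2\varepsilon rm$, which is at most $1/2$ for small $\varepsilon$.

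On $C_0$ we have $f^*=\frac12+S/(n+1)^2$, where $S=\sum_j\omega_j-n/2$. Flipping all bits changes the parity and negates $S$, so the two laws of $S$ are mirror images. Under the first law, $2^n\E\chi(S)$ equals the sum in \eqref{eq:diff}. Hence the convex function $s\mapsto\E|S-s|^p$ has a nonzero derivative at $0$. The derivative exists also for $p=1$, since $S\ne0$. On $C_0$, the two targets are therefore constants on opposite sides of $1/2$, and they depend only on $p,k$. Apply \eqref{eq:lecam}.
\end{proof}

\subsection{Failure with one review per paper}

The remaining lower bounds use \emph{threshold communities}. Here $\mu$ is uniform, and each reviewer draws $\tau\in[0,1]$ from a density $g$ and uses $f(u)=\one[u[1]>\tau]$. Then
\[
f^*(u)=\tfrac12\tau+\tfrac12\one[u[1]>\tau].
\]
Her first scale is drawn independently from Lemma~\ref{lem:hide}, and her other scales are $t\mapsto10t$.

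A reviewer's \emph{pattern} is the relative order of her threshold and the numbers $U_a[1]$ of her papers. Choose the cells and $\varepsilon$ small enough in terms of $m,r,k$. The papers then lie in distinct cells with high probability, and the law of all reviews is within $1/8$ of that of a randomized function of the patterns. This function does not depend on $g$. So \eqref{eq:lecam} applies to two threshold communities as soon as the joint laws of their patterns are within $1/4$.

\begin{lemma}\label{lem:sep}
Let $p$ be even, and let $H^{(+)},H^{(-)}$ be the targets for threshold densities $g_+,g_-$. Put $F(t)=\int_0^t(g_+-g_-)$ and $\Phi(t)=\int_0^tF$. Then, with constants depending only on $p$,
\[
|H^{(+)}(u)-H^{(-)}(u)|\ge c\,|F(u[1])|-C\sup|\Phi| .
\]
\end{lemma}

\begin{proof}
Let $t=u[1]$, $s=H^{(-)}(u)$ and $\phi(\tau)=(\frac12\tau+\frac12\one[\tau<t]-s)^\alpha$. Then $\int\phi g_-=0$. The function $G(u,\cdot)$ of the first community is $\alpha$-Lipschitz on $[0,1]$, so
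\[
\alpha|H^{(+)}(u)-s|\ge\Big|\int\phi\,dF\Big|=\Big|\big(\phi(t-)-\phi(t+)\big)F(t)-\int\phi'F\Big| .
\]
The jump of $\phi$ is at least $2^{1-2\alpha}$ by \eqref{eq:odd}. Integrating by parts again on each side of $t$ bounds the last integral by $C\sup|\Phi|$.
\end{proof}

\begin{proposition}\label{prop:one}
For every even $p$ and every $k$, $\inf_m\Risk_p(m,1,k)>0$.
\end{proposition}

\begin{proof}
When $r=1$, the patterns are independent. Given $\tau$, the probability of a pattern is a polynomial in $\tau$ of degree at most $k$. Take a nonzero smooth function $w$ with compact support in $(0,1)$, and let $F(t)=\eta\,w^{(k)}(t/\delta)$ with $0<\delta<1$. For small $\eta>0$, the functions $g_\pm=1\pm F'/2$ are densities with equal moments up to order $k$. Their patterns have the same law. Since $\sup|\Phi|\le\delta\sup|F|$, for small $\delta$ the bound in Lemma~\ref{lem:sep} is positive on an open set. Apply \eqref{eq:lecam}.
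\end{proof}

\subsection{Two reviews per paper suffice}

With two reviews per paper, comparisons can be linked into paths of any length. We show that paths determine both the distribution of the papers and the target.

\begin{proposition}\label{prop:two}
If $p$ is even, $p\le k$ and $r\ge2$, then $\Risk_p(m,r,k)\to0$.
\end{proposition}

\begin{proof}
For $S\subseteq\{1,\dots,d\}$, define an operator on $L_2(\mu)$ by
\[
(T_S\phi)(u)=\int\one\big[v[j]<u[j]\text{ for all }j\in S\big]\,\phi(v)\,d\mu(v).
\]
For a word $w=S_1\cdots S_t$, let $\phi_w=T_{S_1}\cdots T_{S_t}1$. Consider a path of papers $a_0,\dots,a_t$ in which consecutive papers share a reviewer. Given $U_{a_0}=u$, the probability that each $a_l$ is below $a_{l-1}$ on all criteria in $S_l$ is $\phi_w(u)$.

Call the inner products $\langle\phi_w,\phi_{w'}\rangle$ and $\langle\phi_w,M_l\rangle$, $l\le\alpha$, the \emph{observables}. Each is the mean of a $[0,1]$-valued function of the reviews on a finite $(2,k)$-assignment. For the first kind, start two paths at one paper. For the second, start one path there and use the paper's other reviewer for \eqref{eq:Y}.

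\emph{Step 1: paths span all functions.} Let $L_A\subseteq L_2(\mu)$ be the subspace of functions of the coordinates in $A$. Let $V_A\subseteq L_A$ be the closed span of the $\phi_w$ whose letters are subsets of $A$. We prove $V_A=L_A$ by induction on $|A|$. Both consist of the constants when $A=\emptyset$.

Let $A\neq\emptyset$, and let $W$ be the orthogonal complement of $V_A$ in $L_A$. Inclusion--exclusion gives the adjoints
\[
T_S^*=\sum_{S'\subseteq S}(-1)^{|S'|}T_{S'} .
\]
For $S\subseteq A$, the operator $T_S^*$ therefore preserves $V_A$, and so $T_S$ preserves $W$. If $S\ne A$, the range of $T_S$ lies in $L_S=V_S\subseteq V_A$, so $T_S$ vanishes on $W$. It follows that $T_A^*=\pm T_A$ on $W$, so the restriction of $T_A$ to $W$ is normal. Its spectral radius is zero, because for $j\in A$ we have, pointwise,
\[
|T_A^t\phi|\le T_{\{j\}}^t|\phi|\le\|\phi\|_{L_2(\mu)}/(t-1)!\,.
\]
Hence $T_A$ vanishes on $W$. But $T_A\phi$ is the distribution function of the signed measure $\phi\,d\mu$ on the coordinates in $A$. It is continuous and $\mu$ has positive density, so it vanishes everywhere. Thus $\phi=0$, and $W=\{0\}$.

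\emph{Step 2: the observables determine $\mu$ and the $M_l$.} The law of the first criterion is uniform. Suppose the joint law of the first $j$ criteria is determined. It determines the functions $\phi_w$ with letters in $A=\{1,\dots,j\}$. Also, $T_{\{j+1\}}^t1=u[j+1]^t/t!$. By Step 1, the observables determine $\int\phi(u)\,u[j+1]^t\,d\mu$ for all $\phi\in L_A$ and all $t$. So they determine the law of the first $j+1$ criteria. Once $\mu$ is determined, Step 1 shows that the numbers $\langle\phi_w,M_l\rangle$ determine $M_l$ almost everywhere.

\emph{Step 3: uniformity.} Enumerate the observables and fix $\eta>0$. We claim that, for some $n$, any two communities whose first $n$ observables differ by at most $1/n$ have targets within $\eta$ in $L_1$.

Otherwise, take a counterexample pair for each $n$. The monotonic functions $Q\to[0,1]$ form a compact subset of $L_1$. Along a subsequence, for both members of the pair, the densities converge weak-$*$ in $L_\infty$, and the functions $M_l$ and $H_p$ converge almost everywhere. The limit densities still have uniform marginals and values in $[1/B,B]$. By induction on the length of $w$, the bounded functions $\phi_w$ converge pointwise to those of the limit density. The observables converge accordingly. By Step 2, the two limits have the same $M_l$, and hence the same polynomial \eqref{eq:G} for almost every $u$. This polynomial is still strictly decreasing, since the bound from \eqref{eq:odd} passes to the limit. Both limit targets equal its root, which contradicts their distance of at least $\eta$.

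Finally, for large $m$, use many disjoint copies of the assignments for the first $n$ observables. With probability at least $1-\eta$, all $n$ empirical means are accurate to $1/(2n)$. Return the target of any community that matches them to this accuracy, or $0$ if there is none. The expected error is at most $2\eta$.
\end{proof}

\section{The Optimal Rate}

The compactness argument gives no bound on the number of papers needed. We now determine the rate under one additional condition on $r$ and $k$. It holds, for example, with five criteria, three reviews per paper and four papers per reviewer.

\begin{thm}\label{thm:rate}
In the model of Section~\ref{sec:framework}, let $p$ be even. There are constants $c=c(p)>0$ and $C=C(d,B,p)$ such that, if $k\ge p$, $(r-1)(k-1)\ge d$ and $m\ge m_0(d,B,p,r,k)$, then
\[
\frac c{rk\log m}\ \le\ \Risk_p(m,r,k)\ \le\ \frac C{rk\log m}.
\]
The lower bound holds without the two conditions on $r$ and $k$. The upper bound is attained by a method that returns a monotonic function and uses only comparisons between reports of the same reviewer.
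\end{thm}

\subsection{The lower bound}

We need two threshold densities that no sparse assignment can distinguish. Matching moments is no longer enough, since overlapping bundles relate the thresholds of different reviewers. We use two oscillations with opposite phases. In the coordinate $\logit t=\log\frac t{1-t}$, a change of phase is a translation, and translations preserve order.

\begin{lemma}\label{lem:phase}
Let $N\ge1$. Consider $s$ independent variables in $(0,1)$. Those in a set $S$ have density $1+\sin(N\logit t)$, and the others are uniform. Replacing this density by $1-\sin(N\logit t)$ changes the law of their relative order by at most $3\cdot2^se^{-N}$.
\end{lemma}

\begin{proof}
Both functions are densities, since $\logit(1-t)=-\logit t$. In the logit coordinate, the uniform density becomes $\rho(z)=1/(4\cosh^2(z/2))$. Fix an order, let $O\subseteq\mathbb R^s$ be the set of vectors having that order, and put
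\[
P(\theta)=\int_O\ \prod_{l=1}^s\rho(z_l)\prod_{l\in S}\big(1+\sin(Nz_l+\theta)\big)\,dz .
\]
This function is $2\pi$-periodic, and the two probabilities of the order are $P(0)$ and $P(\pi)$. The set $O$ is invariant under a common shift of all coordinates. Hence
\[
P(\theta)=\int_O\ \prod_{l=1}^s\rho(z_l-\theta/N)\prod_{l\in S}(1+\sin Nz_l)\,dz .
\]
For real $z$ and $|y|\le\pi/2$ we have $|\cosh((z+\im y)/2)|^2\ge\frac12\cosh^2(z/2)$, so $|\rho(z+\im y)|\le2\rho(z)$. Thus $P$ extends holomorphically to the strip $|\operatorname{Im}\theta|<\pi N/2$, where $|P|\le2^sP(0)$. Shifting the contour by $N$ bounds its $j$-th Fourier coefficient by $2^sP(0)e^{-N|j|}$. Only odd $j$ contribute to $P(0)-P(\pi)$, so
\[
|P(0)-P(\pi)|\le\frac{4e^{-N}}{1-e^{-2N}}\,2^sP(0)\le5\cdot2^se^{-N}P(0).
\]
Sum over all orders and divide by two.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
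Let $J=16rk$ and $N=\log(48(r+1)m)$. Writing $\{\cdot\}$ for the fractional part, take the threshold densities
\[
g_\pm(t)=1\pm\sin\big(N\logit\{Jt\}\big).
\]

Fix an $(r,k)$-assignment. Form a graph on the papers and reviewers in which each reviewer and her papers form a clique. It has at most $(r+1)m$ vertices and maximum degree at most $rk$. Label paper $a$ by $U_a[1]$ and each reviewer by her threshold. Divide $[0,1]$ into $J$ equal blocks, and color each vertex by the block containing its label. In both communities, the colors are independent and uniform.

The patterns are determined by the colors and by the order of the labels inside each monochromatic connected component. Given the colors, these orders are independent, and Lemma~\ref{lem:phase} applies to each. A vertex lies in at most $(4rk)^{s-1}$ connected sets of size $s$, since there are at most $4^{s-1}$ rooted plane trees of that size, each with at most $(rk)^{s-1}$ embeddings at the vertex. Such a set is monochromatic with probability $J^{1-s}$. The two joint laws of the patterns are therefore within
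\[
3e^{-N}(r+1)m\sum_{s\ge1}2^s\Big(\frac{4rk}J\Big)^{s-1}=12(r+1)m\,e^{-N}=\frac14 .
\]

It remains to separate the targets. With $z=\logit\{Jt\}$, two integrations by parts give, uniformly in $t$,
\[
F(t)=\frac2J\int_{-\infty}^z\rho(y)\sin Ny\,dy=-\frac2{JN}\rho(z)\cos Nz+O\Big(\frac1{JN^2}\Big).
\]
On each block, $dt=\rho(z)\,dz/J$. So $\int_0^1|F|\ge c/(JN)$ for large $N$. The integral of $\rho(z)^2\cos Nz$ over any interval is $O(1/N)$, so $\sup|\Phi|=O(1/(JN^2))$. By Lemma~\ref{lem:sep}, the targets are at distance at least $c/(JN)$ for large $m$. Since $N\le2\log m$ for large $m$, the bound follows from \eqref{eq:lecam}.
\end{proof}

\subsection{Estimating Fourier coefficients on trees}

Let $D=(r-1)(k-1)\ge d$, and note that $D\ge rk/4$. To match the lower bound, we must estimate Fourier coefficients up to frequencies of order $D\log m$.

Take $r$ independent uniformly random partitions of the papers into bundles of size $k$, allowing one smaller bundle in each. Give each bundle to its own reviewer. Call a paper \emph{treelike} if the ball of radius $2\lceil\sqrt{\log m}\rceil$ around it is a tree whose interior vertices have full degree. Each ball has $m^{o(1)}$ vertices. When it is revealed one bundle at a time, the probability of meeting a small bundle or a repeated paper is $m^{-1+o(1)}$. So, with probability $1-m^{-1+o(1)}$, at least half of the papers are treelike. We can then greedily select $\lceil\sqrt m\rceil$ treelike papers with disjoint balls. We condition on such an assignment, since the other case contributes negligibly to the risk.

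In each selected tree, set aside one reviewer of the root, together with everything below her. Every remaining interior paper has $D$ \emph{children}, the other papers of the $r-1$ reviewers just below it.

Fix a criterion $j$ and write $u_v=U_v[j]$. These labels are independent and uniform, and we observe how each compares with its parent's. A \emph{statistic} $Z$ is a rule that computes a complex number $Z_v$ from the comparisons in the subtree of $v$, down to some finite depth. Its \emph{mean} and its norm are given by
\[
z(u)=\E[Z_v\mid u_v=u],\qquad\|Z\|^2=\sup_u\E\big[|Z_v|^2\mid u_v=u\big].
\]
Statistics that use disjoint sets of children of $v$, with their subtrees, are independent given $u_v$. Hence means can be multiplied. They can also be integrated: for a child $w$, the statistic $\one[u_w<u_v]Z_w$ has mean $\int_0^uz$. The next lemma uses control variates to reduce the variance of integration by a factor of order $D^2$.

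\begin{lemma}\label{lem:int}
Let $\lambda=160/D$. There are disjoint sets $\mathcal C',\mathcal C''$ of child positions with the following property. For every statistic $Z$ that uses only children in $\mathcal C'\cup\mathcal C''$, there are statistics $I'(Z)$ and $I''(Z)$, using only children in $\mathcal C'$ and $\mathcal C''$ respectively, such that both have mean $\int_0^uz$ and conditional variance at most $\lambda^2\|Z\|^2$. Their depth is at most $1+\max(\operatorname{depth}Z,\log_2D)$.
\end{lemma}

\begin{proof}
If $2\le D\le4$, let each set consist of one child $w$ and use $\one[u_w<u_v]Z_w$.

For larger $D$ we use the following construction. Let $R$ be a real statistic of \emph{accuracy} $\sigma$, meaning that $\E[(R_v-u)^2\mid u_v=u]\le\sigma^2$ for all $u$. Let $Z$ use a set of children disjoint from that of $R$. Choose $b$ children $w_1,\dots,w_b$ of $v$, and let $\tilde R_v$ be a copy of $R$ computed from other children of $v$. The function $\kappa(x)=\E[\one[R_w<x]Z_w]$ is known, because the labels are uniform. Put
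\begin{equation}\label{eq:I}
I_v=\kappa(\tilde R_v)+\frac1b\sum_{l=1}^b\Big(\one[u_{w_l}<u_v]-\one[R_{w_l}<\tilde R_v]\Big)Z_{w_l}.
\end{equation}
Given $u_v$ and $\tilde R_v$, the summands are independent and $I_v$ has expectation $\int_0^{u_v}z$.

The two indicators for a child $w$ differ only if $|u_w-u_v|\le|R_w-u_w|+|\tilde R_v-u_v|$. Given $u_v$ and $u_w$, this has probability at most $4\sigma^2/(u_w-u_v)^2$ and is independent of $Z_w$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}(I_v\mid u_v)\le\frac{\|Z\|^2}b\int_{\mathbb R}\min\Big(1,\frac{4\sigma^2}{t^2}\Big)dt=\frac{8\sigma\|Z\|^2}b .
\end{equation}

First take $Z=1$, so that $I$ has mean $u$. If $R$ uses $b$ children and has accuracy $32/b$, then $I$ uses $2b$ children and has accuracy $32/(2b)$. Start from $R=1/2$ and $b=1$. For each power of two $b\le D$, we obtain a statistic $R$ of accuracy $32/b$ that uses $b$ children and has depth at most $\log_2b$.

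Now choose a power of two $b$ with $D/10<b\le D/5$, and five disjoint groups of $b$ children. Reserve one group for $R$. Let $\mathcal C'$ consist of two further groups and $\mathcal C''$ of the last two. In each of these sets apply \eqref{eq:I}, with one group for $\tilde R_v$ and one for the $w_l$. By \eqref{eq:var}, the variance is at most $(16/b)^2\|Z\|^2\le\lambda^2\|Z\|^2$.
\end{proof}

Alternating integration and multiplication lets us double the frequency at each level of the tree.

\begin{lemma}\label{lem:exp}
Let $\Omega\ge1$ and $0\le\omega\le\Omega$. There is a statistic $Z^\omega$ of depth $O(\log(\Omega D))$ whose mean is everywhere within $e^{1-\Omega^2}$ of $e^{\im\omega u}$, and which satisfies
\[
\|Z^\omega\|^2\le\exp(4+6400\,\Omega/D).
\]
\end{lemma}

\begin{proof}
The case $\omega=0$ is trivial. Otherwise, let $\Lambda$ be a power of two with $\Omega^2\le\Lambda<2\Omega^2$, and let $\theta=\omega/\Lambda$. Set $Z^{(0)}=A'_0=A''_0=1$ and, for $s,t\ge1$,
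\[
A'_s=1+\im\theta s\,I'(Z^{(s-1)}),\quad A''_s=1+\im\theta s\,I''(Z^{(s-1)}),\quad Z^{(t)}=A'_{\lfloor t/2\rfloor}A''_{\lceil t/2\rceil}.
\]
These statistics use only children in $\mathcal C'\cup\mathcal C''$, so the recursion is valid. By induction, $A'_s$, $A''_s$ and $Z^{(s)}$ have mean $(1+\im\theta u)^s$. Also,
\[
\|A'_s\|^2,\ \|A''_s\|^2\le(1+\theta^2)^s+(\lambda\theta s)^2\|Z^{(s-1)}\|^2 .
\]

Put $x_l=2^l\lambda\theta$ and $\beta_l=\max_{0\le t\le2^l}\|Z^{(t)}\|^2/(1+\theta^2)^t\ge1$. Then $\beta_0\le1+x_0^2$ and $\beta_{l+1}\le(1+x_l^2\beta_l)^2\le\beta_l^2(1+x_l^2)^2$. Hence
\[
\frac{\log\beta_0}{x_0}\le1,\qquad\frac{\log\beta_{l+1}}{x_{l+1}}\le\frac{\log\beta_l}{x_l}+\frac{\log(1+x_l^2)}{x_l}.
\]
The last term is at most $\min(x_l,2/\sqrt{x_l})$, and these bounds sum to less than $9$ along any doubling sequence. So $\log\beta_l\le10x_l$. For all $t\le4\Lambda$ we get
\[
\|Z^{(t)}\|^2\le\exp(4\Lambda\theta^2+40\lambda\Lambda\theta)\le\exp(4+40\lambda\Omega).
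\]

Define $Z^\omega=\sum_{t\le4\Lambda}e^{-\Lambda}\frac{\Lambda^t}{t!}Z^{(t)}$. The triangle inequality gives the norm bound. The full series of means sums to $e^{\im\omega u}$. Since $\Lambda|1+\im\theta u|\le\Lambda+\frac12$, the omitted terms contribute at most
\[
e^{-\Lambda}\sum_{t>4\Lambda}\frac{(\Lambda+1/2)^t}{t!}\le e^{-\Lambda}\,2^{-4\Lambda}e^{2\Lambda+1}\le e^{1-\Lambda}.
\]
The index is at least halved at each level of the recursion, which gives the depth bound.
\end{proof}

Now set $\Omega=D\log m/(25600\,d)$ and $N=\lfloor\Omega/\pi\rfloor$. The statistics of Lemma~\ref{lem:exp} have depth $O(\log\log m)$, so they fit in our trees for large $m$.

\begin{lemma}\label{lem:coef}
For $0\le l\le\alpha$ and $\nu\in\{0,\dots,N\}^d$, the coefficient
\[
\gamma_l(\nu)=\int M_l(u)\prod_{j=1}^d\cos(\pi\nu_ju[j])\,d\mu(u)
\]
has an estimate $\hat\gamma_l(\nu)$ with $\E|\hat\gamma_l(\nu)-\gamma_l(\nu)|\le m^{-1/8+o(1)}$, uniformly in $l$, $\nu$ and the community.
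\end{lemma}

\begin{proof}
Let $a$ be the root of a selected tree. The reviewer we set aside supplies $Y_l$ from \eqref{eq:Y}, since $l\le k-1$. As $D\ge d$, we can choose distinct children $w_1,\dots,w_d$ of $a$. Compute $Z^{\pi\nu_j}$ at $w_j$ from criterion $j$, and put
\[
E_j=\operatorname{Re}\Big(1+\im\pi\nu_j\,\one\big[U_{w_j}[j]<U_a[j]\big]\,Z^{\pi\nu_j}_{w_j}\Big).
\]
Given $U_a$, the variables $Y_l,E_1,\dots,E_d$ are independent, and the mean of $E_j$ is within $\Omega e^{1-\Omega^2}$ of $\cos(\pi\nu_jU_a[j])$. So $Y_lE_1\cdots E_d$ estimates $\gamma_l(\nu)$ with bias smaller than any power of $1/m$. Its second moment is at most
\[
(2\Omega)^{2d}\exp(4d+6400\,d\,\Omega/D)=m^{1/4+o(1)}.
\]
Average over the $\lceil\sqrt m\rceil$ disjoint trees.
\end{proof}

\subsection{The method and its error}

The coefficients $\gamma_l(\nu)$ determine a smoothed version of the $L(p,p)$ loss, which our method minimizes. Let $n=\lfloor N/(2p)\rfloor$, and let $K$ be the $2$-periodic Jackson kernel proportional to
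\[
\Big(\frac{\sin(\pi nt/2)}{n\sin(\pi t/2)}\Big)^{4p},
\]
normalized to be a density on $[-1,1]$. It is a cosine polynomial of degree at most $N$ in $\pi t$. The fraction is at least $2/\pi$ for $|t|\le1/n$, and its absolute value is at most $1/(n|t|)$ for $|t|\le1$. So the mass of $K$ on $\{|t|>t_0\}$ is at most $C(Nt_0)^{1-4p}$.

Let $U\sim\mu$, a random reviewer $f$, and $\xi_1,\dots,\xi_d\sim K$ be independent. Define $X\in Q$ by letting $X[j]$ be the distance from $U[j]+\xi_j$ to $2\mathbb Z$. Then $|X[j]-U[j]|\le|\xi_j|$. The density of $X$ given $U=u$ is the symmetric function
\[
\mathcal K(x,u)=\prod_j\big(K(x[j]-u[j])+K(x[j]+u[j])\big)
=\prod_j\sum_{t=0}^Na_t\cos(\pi t\,x[j])\cos(\pi t\,u[j]),
\]
where $|a_t|\le2$. For $h:Q\to[0,1]$, put
\begin{align*}
\mathcal L(h)&=\E\big[(f^*(U)-h(X))^p-f^*(U)^p\big]\\
&=\sum_{l=0}^{\alpha}\binom pl\int_Q(-h(x))^{p-l}\,\E\big[M_l(U)\mathcal K(x,U)\big]\,dx .
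\end{align*}
This is a linear combination of the $\gamma_l(\nu)$ with known coefficients bounded by $C$. The method has two steps.

\begin{enumerate}
\item \emph{Estimation of the loss.} Replace each $\gamma_l(\nu)$ by $\hat\gamma_l(\nu)$ to obtain $\hat{\mathcal L}$.
\item \emph{Minimization.} Return a monotonic $\hat H:Q\to[0,1]$ that minimizes $\hat{\mathcal L}$ among such functions, up to $1/m$.
\end{enumerate}

There are $m^{o(1)}$ coefficients, so Lemma~\ref{lem:coef} gives, for large $m$,
\begin{equation}\label{eq:unif}
\E\sup_h|\hat{\mathcal L}(h)-\mathcal L(h)|\le m^{-1/9}.
\end{equation}

We must also show that smoothing moves the minimizer by only $O(1/N)$. This takes some care when $p\ge4$, because points where reviewers disagree strongly pull harder on the minimizer than points where they agree. For $u\le v$ and $0<\varepsilon\le1$, let $\zeta_\varepsilon(u,v)$ be the root $s$ of
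\[
G(u,s)+\varepsilon G(v,s)=0 .
\]
It lies in $[H_p(u),H_p(v)]$ and is monotonic in $u$ and $v$. The following bound is proved in Appendix~A.

\begin{lemma}\label{lem:chain}
For every finite chain $u_0\le u_1\le\cdots$ in $Q$,
\[
\sum_t\big(\zeta_\varepsilon(u_t,u_{t+1})-H_p(u_t)\big)\le C\varepsilon^{1/(2\alpha)} .
\]
\end{lemma}

\begin{lemma}\label{lem:bracket}
There are monotonic functions $H^-\le H_p\le H^+$ from $Q$ to $[0,1]$, with $\|H^+-H^-\|_1\le C/N$, such that for each $x$ the minimizer of
\[
\ell_x(s)=\E\big[(f^*(U)-s)^p\mid X=x\big]
\]
lies in $[H^-(x),H^+(x)]$.
\end{lemma}

\begin{proof}
By the symmetry of $\mathcal K$, the density of $X$ is at least $1/B$. So the density of $U$ given $X=x$ is at most $B^2\mathcal K(x,\cdot)$. Put $\varepsilon_j=2^{-4\alpha j}$. Since $4p-1\ge4\alpha+2$, the tail bound for $K$ gives some $\delta=C/N$ such that
\begin{equation}\label{eq:tail}
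\Pr\big(\|U-x\|_\infty>2^{j-1}\delta\mid X=x\big)\le4^{-j}\varepsilon_j\qquad\text{for all }j\ge1 .
\end{equation}
Write $x\oplus t$ for the vector with coordinates $\min(x[l]+t,1)$, and let $x_j=x\oplus2^j\delta$. Define
\[
H^+(x)=\sup_{j\ge1}\zeta_{\varepsilon_j}(x_0,x_j).
\]
This function is monotonic, and $H^+(x)\ge H_p(x_0)\ge H_p(x)$.

At $s=H^+(x)$ we have $G(x_0,s)\le0$ and $G(x_j,s)\le|G(x_0,s)|/\varepsilon_j$ for $j\ge1$. Split according to the least $j\ge0$ with $\|U-x\|_\infty\le2^j\delta$, for which $U\le x_j$. By \eqref{eq:tail},
\[
\E[G(U,s)\mid X=x]\le|G(x_0,s)|\Big(-\frac12+\sum_{j\ge1}4^{-j}\Big)\le0 .
\]
Thus $\ell_x'(s)\ge0$, and the minimizer of $\ell_x$ is at most $H^+(x)$.

To bound the integral, suppose that a function $\Delta(u,v)\ge0$ has sum at most $A$ over the consecutive pairs of every chain. Then
\[
\int_Q\Delta(x\oplus t,x\oplus t')\,dx\le dA(t'-t)\qquad\text{for }0\le t<t' .
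\]
Indeed, write $x=z+\sigma(1,\dots,1)$, where $\sigma\ge0$ and $z$ lies in one of the $d$ faces $\{z[l]=0\}$. This change of variables preserves volume. For fixed $z$, split the values of $\sigma$ into arithmetic progressions with step $t'-t$. Each progression gives a chain.

Apply this to $H_p(v)-H_p(u)$ with $A=1$, and to $\zeta_{\varepsilon_j}(u,v)-H_p(u)$ with $A=C4^{-j}$ from Lemma~\ref{lem:chain}. We obtain
\[
\|H^+-H_p\|_1\le d\delta+\sum_{j\ge1}d\cdot C4^{-j}\cdot2^j\delta\le C/N .
\]
These arguments use only that $f^*$ is a random monotonic function with values in $[0,1]$. Reflecting its inputs and its output therefore gives $H^-$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $\bar H=\max(H^-,\min(\hat H,H^+))$, which is monotonic. By Lemma~\ref{lem:bracket}, $\bar H(x)$ lies between $\hat H(x)$ and the minimizer of $\ell_x$. Integrating \eqref{eq:odd} gives
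\[
\ell_x(\hat H(x))-\ell_x(\bar H(x))\ge c\,|\hat H(x)-\bar H(x)|^p .
\]
The density of $X$ is at least $1/B$, so
\[
c\,\|\hat H-\bar H\|_1^p\le\mathcal L(\hat H)-\mathcal L(\bar H)\le2\sup_h|\hat{\mathcal L}(h)-\mathcal L(h)|+1/m .
\]
Both $\bar H$ and $H_p$ lie between $H^-$ and $H^+$. By \eqref{eq:unif} and Jensen's inequality,
\[
\E\|\hat H-H_p\|_1\le C/N+Cm^{-1/(9p)} .
\]
For large $m$ we have $N\ge c\,rk\log m$, and the second term is smaller than the first.
\end{proof}

\section{Conclusions}

Miscalibration adds a requirement to the axiomatic debate about losses: the mapping that a loss defines should be recoverable from the reviews. In our model this excludes the strategy-proof loss $L(1,1)$ at every bounded load. Among the losses $L(p,p)$, it singles out $L(2,2)$ as the only one that is learnable for all $r,k\ge2$. The information comes from overlaps between bundles, and it accumulates only logarithmically in the number of papers.

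The positive results have limits. They require exact agreement on the order under each criterion, which excludes noisy scores and the ties caused by coarse scales. They are asymptotic, with large constants, and we make no claim about running time. They also concern the community's mapping. To apply that mapping to an individual paper one needs the paper's percentiles, which are known only approximately. The negative results carry over to any larger model that contains ours and has the same target on it.

We leave open the rate when $1\le(r-1)(k-1)<d$, the best dependence on $d$, and the losses with $p\ne q$. Another question is how much can be gained by assigning reviewers in several rounds, since our logarithmic lower bound uses the independence of the assignment from the reviews.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We may rescale at the end, so it suffices to construct $\psi\ge0$ with some deterministic upper bound. We use induction on $k$, with the additional requirement that $\psi(v)\ge\psi(u)+1$ whenever $u<v$ lie in different cells. For $k=0$, let $\psi(u)$ be $u$ plus the index of its cell.

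Let $\psi$ work for $k-1$ and $\varepsilon/3$. Independently, draw a variable $W_I$ uniformly from $[1,2]$ for each cell $I$, and draw $S$ uniformly from $[0,A']$. Put
\[
\Psi(u)=S+E(u),\qquad E(u)=W_I\,A^{\psi(u)}\quad\text{for }u\in I .
\]
For $A\ge3$, this function is strictly increasing and meets the additional requirement.

Let $u_1<\dots<u_t$ lie in distinct cells, with $t\le k$, and write $E_j=E(u_j)$. Given $\psi$, the $E_j$ are independent. Each $E_j$ is uniform on an interval of length $A^{\psi(u_j)}$, while $0\le E_{j-1}\le\frac2AA^{\psi(u_j)}$. Consider the vectors
\[
(S+E_1,\ E_2-E_1,\ \dots,\ E_t-E_{t-1})\qquad\text{and}\qquad(S,E_2,\dots,E_t).
\]
Pass from one to the other by replacing the first coordinate, and then the remaining coordinates from last to second. This shows that their laws are within $(\sup E)/A'+2k/A$, where $\sup E$ is a deterministic bound on $E$. This is at most $2\varepsilon/3$ if we choose $A$ and then $A'$ large.

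The second vector is obtained from $(\psi(u_2),\dots,\psi(u_t))$ by a randomized map that does not depend on the $u_j$. So its law is within $\varepsilon/3$ of a law that depends only on $t$. The partial sums of the first vector are $\Psi(u_1),\dots,\Psi(u_t)$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write
\[
s_t=H_p(u_t),\qquad v_t=s_{t+1}-s_t,\qquad e_t=\zeta_\varepsilon(u_t,u_{t+1})-s_t .
\]
Then $0\le e_t\le v_t$ and $\sum_tv_t\le1$. If $\alpha=1$, then $e_t\le\varepsilon v_t$ and we are done.

Let $\alpha\ge3$, and put $\sigma_t=(\E|f^*(u_t)-s_t|^{\alpha-1})^{1/(\alpha-1)}\le1$. For odd $\alpha$, the quantity $|x^\alpha-y^\alpha|$ is within constant factors of $|x-y|(|x|+|x-y|)^{\alpha-1}$. Hence $|G(u_t,s)|$ is within constant factors of $|s-s_t|(\sigma_t+|s-s_t|)^{\alpha-1}$. The equation defining $\zeta_\varepsilon$ gives
\begin{equation}\label{eq:pull}
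e_t(\sigma_t+e_t)^{\alpha-1}\le C\varepsilon\,v_t(\sigma_{t+1}+v_t)^{\alpha-1}.
\end{equation}
Let $\Gamma=4\varepsilon^{-1/(2\alpha)}\ge4$, and call $t$ \emph{steep} if $\sigma_{t+1}>\Gamma(\sigma_t+v_t)$.

If $t$ is not steep and $v_t>0$, then \eqref{eq:pull} yields
\[
\Big(\frac{e_t}{v_t}\Big)^\alpha\le\frac{e_t}{v_t}\Big(\frac{\sigma_t+e_t}{\sigma_t+v_t}\Big)^{\alpha-1}\le C\varepsilon\,\Gamma^{\alpha-1}\le C\varepsilon^{1/2}.
\]
So the indices that are not steep contribute at most $C\varepsilon^{1/(2\alpha)}$ in total.

Now let $t<t'$ be consecutive steep indices. Since $f^*(u_t)\le f^*(u_{t+1})\le f^*(u_{t'})$ and $s_t\le s_{t+1}\le s_{t'}$,
\[
|f^*(u_{t+1})-s_{t+1}|\le|f^*(u_t)-s_t|+|f^*(u_{t'})-s_{t'}|+(s_{t'}-s_t).
\]
Taking norms and using steepness,
\[
\sigma_{t+1}\le\sigma_t+\sigma_{t'}+(s_{t'}-s_t)\le\tfrac14\sigma_{t+1}+\tfrac14\sigma_{t'+1}+(s_{t'}-s_t).
\]
Let $\Sigma$ be the sum of $\sigma_{t+1}$ over steep $t$. Summing these inequalities, and bounding the term of the last steep index by $1$, gives $\Sigma\le\Sigma/2+2$. So $\Sigma\le4$. For steep $t$ we have $e_t\le v_t\le\sigma_{t+1}/\Gamma$. The steep indices therefore contribute at most $4/\Gamma=\varepsilon^{1/(2\alpha)}$.
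\end{proof}

\end{document}
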